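\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\mT}{\mathcal{T}}

\title{The price of one VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Sauer's lemma, about $d\log n$ bits suffice to name a function in a class of
VC-dimension $d$ on $n$ points. This suggests that $\log n$ bits of side information
about a target are worth one dimension, and for maximum classes this is so.
We show that the rule fails in general. For every $d\ge 2$ and $n\ge 2^{24d}$ we
construct a class of VC-dimension $d$ in which every subclass of density at least
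$n^{-cd/\log^5 d}$ still has VC-dimension $d$, where $c>0$ is an absolute constant.
In this range, the worst-case number of bits needed to remove one dimension is
therefore within a factor $O(\log^5 d)$ of the number needed to remove all $d$.
In particular, no polynomial in $n$ bounds the number of parts needed to split a
class into classes of smaller VC-dimension.
\end{abstract}

\section{Introduction}

In Kolmogorov's combinatorial approach \cite{Kol}, information is measured by the
shrinking of a finite set. If an unknown object lies in $G$ and a message $x$ confines
it to $G_x\subseteq G$, then the information conveyed is
\begin{equation}\label{kol}
I(x:G)=\log|G|-\log|G_x| .
\end{equation}
(Logarithms are to base $2$.) Ratsaby \cite{Rat} built on this definition to put a value
on side information in learning, a problem studied earlier in \cite{RM}. He introduced
the width, cost and efficiency of information and applied them to classes of binary
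functions described through their Vapnik--Chervonenkis dimension. He left open how
information is related to the performance of the learner who receives it.

For distribution-free learning, performance is governed by the VC-dimension of the
set of targets that remain possible \cite{EHKV,Han}. So we ask how many bits about the
target must be supplied in order to lower this dimension.

There is a natural guess. A class $G$ of VC-dimension $d$ on $[n]=\{1,\ldots,n\}$
satisfies
\begin{equation}\label{sauer}
|G|\le\sum_{j=0}^{d}\binom nj
\end{equation}
by the lemma of Sauer, Shelah, and Vapnik and Chervonenkis \cite{Sau,She,VC}. Thus about
$d\log n$ bits remove all $d$ dimensions. One expects to be able to pay in instalments,
about $\log n$ bits for each dimension. In combinatorial terms, every class should split
into $O(n)$, or at least $n^{O(1)}$, classes of smaller VC-dimension. This is an analogue
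of Borsuk's problem of splitting a set into parts of smaller diameter (see \cite{KK}).

The guess is correct for maximum and extremal classes, by their recursive structure
\cite{FW,BCDK,MW}. It is correct for all classes if VC-dimension is replaced by
Littlestone dimension \cite{Lit}. For the VC-dimension of general classes, the only
bounds we know of come from counting: for fixed $d$, order $n$ parts may be needed and
order $n^d$ parts suffice. The work since \cite{Rat} that we are aware of concerns other
questions, such as the number of classes of a given dimension \cite{AMY}, embeddings in
maximum classes \cite{RRB}, and the value of unlabeled or privileged data \cite{GPS,SS}.

We prove that the true exponent is $d$, up to a polylogarithmic factor.

\section{Overview}

Section \ref{sec:width} defines a width that measures the dimension left after $l$ bits
of side information, together with the price of a dimension. Section \ref{sec:scen}
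reviews situations in which this price is about $\log n$. The main result,
Theorem \ref{main}, is stated in Section \ref{sec:main}. For $d\ge2$ and $n\ge2^{24d}$ it
gives a class whose dimension is unchanged by any message that conveys at most
$(cd/\log^5d)\log n$ bits in the sense of (\ref{kol}). Section \ref{sec:comp} compares
this class with extremal classes. The construction and its analysis are deferred to
Section \ref{sec:tech}.

\section{Learning width}\label{sec:width}

A \emph{class} is a set $G\subseteq\{0,1\}^{[n]}$. It \emph{shatters} $T\subseteq[n]$ if
every binary function on $T$ is the restriction of a member of $G$. The largest size of a
shattered set is $\VC(G)$. The \emph{density} of a subclass $G'\subseteq G$ is $|G'|/|G|$.

A provider and a learner both know $G$. The provider also knows the target $g\in G$ and
sends a message $\varphi(g)$. No restriction is placed on the map $\varphi$.

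\begin{definition}
For an integer $l\ge0$, the \emph{$l^{th}$ learning width} of $G$ is
\[
W(G,l)=\min_{\varphi:G\to\{0,1\}^l}\ \max_{x\in\varphi(G)}\ \VC\bigl(\varphi^{-1}(x)\bigr).
\]
\end{definition}

\begin{definition}
For $1\le k\le\VC(G)$, the \emph{price of $k$ dimensions} is
\[
\kappa_k(G)=\min\{l: W(G,l)\le \VC(G)-k\}.
\]
\end{definition}

\begin{remark}
The price $\kappa_k(G)$ is the logarithm, rounded up, of the least number of classes of
dimension at most $\VC(G)-k$ that cover $G$. If $\VC(G)=d\ge2$ then (\ref{sauer}) gives
\begin{equation}\label{trivial}
\kappa_1(G)\le\kappa_2(G)\le\cdots\le\kappa_d(G)=\lceil\log|G|\rceil\le\lceil d\log n\rceil .
\end{equation}
\end{remark}

\section{Scenario examples}\label{sec:scen}

The observations in this section follow directly from known facts.

\medskip\noindent\emph{Scenario S1.}
A class $H$ is \emph{extremal} if it shatters exactly $|H|$ sets. Examples are the
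down-closed families of sets and the \emph{maximum} classes, which are those attaining
equality in (\ref{sauer}). For $\xi\in[n]$ and $b\in\{0,1\}$, let $H_{\xi,b}$ consist of
the $g\in H$ that have $g(\xi)=b$ and remain in $H$ when the value at $\xi$ is flipped.
An extremal class induces a connected subgraph of the cube, and each non-empty
$H_{\xi,b}$ is again extremal \cite{BCDK,MW}. By connectivity these $2n$ classes cover $H$
when $|H|\ge2$. If $H_{\xi,b}$ shatters $T$ then $\xi\notin T$ and $H$ shatters
$T\cup\{\xi\}$, so they all have smaller dimension. Hence
\[
\kappa_k(H)\le\lceil k\log(2n)\rceil .
\]
For a maximum class of dimension $d$, applying (\ref{sauer}) to the parts gives a matching
lower bound, so $\kappa_k(H)=k\log n+O_d(1)$.

\medskip\noindent\emph{Scenario S2.}
Let $G$ be any class of positive Littlestone dimension. At each $\xi$ one of the two labels
lowers that dimension \cite{Lit}. At most one function avoids these $n$ labels. So $G$ is
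the union of at most $n+1$ classes of smaller Littlestone dimension.

\medskip\noindent\emph{Scenario S3.}
VC-dimension is additive for products of classes on disjoint domains. Hence
$\kappa_1(G\times H)\le\kappa_1(G)$. Taking products increases both entropy and dimension,
but never the price of the first dimension.

\section{Binary function classes that resist side information}\label{sec:main}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that the following holds with
$\theta=cd/\log^5d$. For all integers $d\ge2$ and $n\ge2^{24d}$ there is a class
$G\subseteq\{0,1\}^{[n]}$ with $\VC(G)=d$ in which every subclass of density at least
$n^{-\theta}$ has VC-dimension $d$.
\end{theorem}

In terms of (\ref{kol}), $\VC(G_x)=d$ whenever $I(x:G)\le\theta\log n$. Some fibre of an
$l$-bit map has density at least $2^{-l}$, so $W(G,l)=d$ for all $l\le\theta\log n$.
With (\ref{trivial}) this gives the following.

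\begin{corollary}\label{price}
For $d\ge2$, $n\ge2^{24d}$ and $1\le k\le d$,
\[
\frac{c\,d}{\log^5d}\,\log n\ \le\ \max_{G}\kappa_k(G)\ \le\ \lceil d\log n\rceil ,
\]
where the maximum is over all classes of VC-dimension $d$ on $[n]$.
\end{corollary}

\begin{remark}
For large $n$, take $d=\lfloor(\log n)/24\rfloor$. Every partition of the resulting class
into classes of smaller VC-dimension has $n^{\Omega(\log n/(\log\log n)^5)}$ parts.
\end{remark}

The theorem also covers a hybrid of side information and labeled examples, even when the
examples are chosen by someone who knows the target.

\begin{corollary}\label{hybrid}
Let $G$ be as in Theorem \ref{main}, let $\varphi:G\to\{0,1\}^l$ and let $m\ge0$. For all
but a fraction $2^l(2n)^mn^{-\theta}$ of the targets $g\in G$, and for every choice of
$\xi_1,\ldots,\xi_m\in[n]$, the class
\[
\{g'\in G:\ \varphi(g')=\varphi(g),\ g'(\xi_j)=g(\xi_j)\text{ for }1\le j\le m\}
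\]
has VC-dimension $d$.
\end{corollary}

\begin{proof}
There are at most $2^l(2n)^m$ classes of this form. Discard the members of those whose
density is below $n^{-\theta}$.
\end{proof}

\section{Comparison}\label{sec:comp}

Let $G$ be as in Theorem \ref{main}. Since $2^d\le|G|\le\sum_{j\le d}\binom nj$, there is a
down-closed class $H$ on $[n]$ with $|H|=|G|$ and $\VC(H)=d$. These two target spaces have
the same combinatorial entropy. They also have the same information width in the sense of
\cite{Rat}, which depends only on the cardinality of the space. Nevertheless
\[
\kappa_1(H)\le\lceil\log(2n)\rceil,\qquad \kappa_1(G)\ge\theta\log n .
\]
So entropy, information width and VC-dimension together do not determine the price of a
dimension, even up to a constant factor.

Rubinstein, Rubinstein and Bartlett \cite{RRB} found classes of dimension $d$ that lie in no
maximum class of dimension below $2d$. Our class gives an obstruction of a different kind.
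The gap in dimension is smaller, but even a polynomially small portion of $G$ cannot be
embedded.

\begin{corollary}\label{far}
Let $G$ be as in Theorem \ref{main} and let $k\ge0$. Every extremal class $H$ on $[n]$ with
$\VC(H)\le d+k$ satisfies $|G\cap H|\le(2n)^{k+1}n^{-\theta}|G|$.
\end{corollary}

\begin{proof}
By Scenario S1, $H$ is covered by at most $(2n)^{k+1}$ classes of dimension below $d$. Each
meets $G$ in a subclass of density below $n^{-\theta}$.
\end{proof}

\section{Conclusions}

The $d\log n$ bits in Sauer's bound cannot in general be spent one dimension at a time. For
$n\ge2^{24d}$ the first dimension may cost an $\Omega(1/\log^5d)$ share of the whole. The
result concerns the exact value of the dimension, and does not affect bounds on sample
complexity that are stated up to constant factors.

We have not removed the factor $\log^5d$ from Corollary \ref{price}, so it remains open
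whether $n^{\Omega(d)}$ parts can be necessary. Our construction needs $d$ to be large
before it improves on counting. In particular, we do not know whether every class of
dimension $2$ is a union of $O(n)$ classes of dimension at most $1$.

\section{Technical results}\label{sec:tech}

Here is the idea of the construction. A function of the class has $S$ independent
parameters, one at each \emph{site}, and each parameter alone can shatter $d$ elements of
the domain. To lower the dimension, side information has to disable every site. The
difficulty is to keep the total dimension at $d$, where a product would have $Sd$. Two
devices achieve this.

First, each element of the domain checks a few shares of the parameters at earlier sites.
This forces a large shattered set to lie almost entirely at one site. Second, certain
patterns on that site switch on further checks, which rule out the few remaining elements.
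Different patterns switch on different checks. No single pattern fixes much of the
function, and this is why shattering survives in dense subclasses.

The tools are standard: ramp secret sharing by polynomials \cite{Sha,BM,FY}, random
expanders \cite{Pin}, and a triangular counting argument like the acyclic bound in index
coding \cite{BBJK}.

\subsection{Generating the class}

Until the final proof we assume that $d$ exceeds a sufficiently large absolute constant.
Asymptotic notation refers to $d\to\infty$ and is uniform in $n\ge2^{24d}$.

\paragraph{Parameters.}
For a positive integer $r$ put
\[
S=2^r,\qquad \rho=3r^2+1,\qquad K=4\rho S,\qquad N=8\rho Sr .
\]
Fix the largest $r$ with $rN\le d$. Then
\begin{equation}\label{par}
rN\le d\le3rN,\qquad d=\Theta(Sr^4),\qquad r\le\log d .
\end{equation}
Let $q$ be the largest power of two with $q^{4\rho}\le n$, let $\bF$ be the field of order
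$q$, and put $p=q^\rho$. As $p\ge n^{1/4}2^{-\rho}$, we have
\begin{equation}\label{pq}
p^4\le n,\qquad p\ge n^{1/5},\qquad p\ge2^{5d},\qquad q\ge 2^{5d/\rho}\ge6\rho S .
\end{equation}
We identify the set $\Pi=\bF^{2\rho}$, in any way, with the points of an affine plane of
order $p$. This plane has $p^2+p$ lines, and two lines share at most one point.

\paragraph{Sites and blocks.}
The \emph{sites} are $0,\ldots,S-1$. A \emph{block} is an interval
$[j2^h,(j+1)2^h)$ of sites with $0\le h<r$. For a site $a$, the \emph{sibling} $B_h(a)$ is
the block of sites that differ from $a$ in binary digit $h$ and agree with it in all higher
digits. The $r$ siblings of $a$ partition the other sites. The \emph{left siblings} are
those lying below $a$. Put $k_B=4\rho|B|$, and note that $k_B\le K/2$.

\paragraph{Keys and shares.}
Choose distinct elements of $\bF$: $2\rho$ of them for each site, and $K$ further ones
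$\beta_1,\ldots,\beta_K$. A \emph{key} $v$ consists of
\begin{itemize}
\item a parameter $X_a(v)\in\Pi$ for every site $a$;
\item for every block $B$, a polynomial $f_B^v$ over $\bF$ of degree less than $k_B$ such that,
for each $a\in B$, its values at the $2\rho$ elements of $a$ are the coordinates of $X_a(v)$.
\end{itemize}
The keys form a vector space $V$ over $\bF$. The \emph{shares} of $B$ are the pairs
$s=(B,j)$ with $1\le j\le2k_B$, and the value of such a share is $Y_s(v)=f_B^v(\beta_j)$.
There are $N$ shares in all. Any $k_B$ share values of $B$ determine $f_B^v$, and hence
$X_a(v)$ for all $a\in B$. In particular $\dim V\le N$.

A \emph{type} is a pair $(a,i)$, where $a$ is a site and $i\in[d]$ is an \emph{index}.

\begin{lemma}\label{expand}
For each block $B$ one can assign to every type $(a,i)$ a set $\Gamma_B(a,i)$ of at most $3r$
shares of $B$, so that the sets assigned to any $k_B$ distinct types together contain at least
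$k_B$ shares.
\end{lemma}

\begin{proof}
Write $k=k_B$. Let each type draw $3r$ of the $2k$ shares, independently and uniformly. The
probability that all draws of some $k$ types lie in some set of $k$ shares is at most
$(Sd)^k\,4^k\,2^{-3rk}=(4d/S^2)^k$. By (\ref{par}) this is less than $1$.
\end{proof}

Fix also a map $\sigma$ from $[d]$ to the shares under which each share has between $r$ and
$3r$ preimages. This is possible by (\ref{par}).

\paragraph{Modes and colours.}
A \emph{mode} is a pair $\mu=(h,R)$, where $h\in\{0,\ldots,r-1,*\}$ and $R$ is a set of at
most $\rho$ shares. The mode $(*,\emptyset)$ is called \emph{idle}. The number $M$ of modes
is at most $(r+1)(N+1)^\rho$, so
\begin{equation}\label{modes}
\log M=O(\rho r).
\end{equation}

\begin{lemma}\label{code}
There are sets $z_\mu\subseteq[d]$, one for each mode, such that
$\sigma^{-1}(R)\subseteq z_{(h,R)}$ and, for $\mu\ne\mu'$,
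\[
|z_\mu\cap z_{\mu'}|\ge d/5,\qquad |z_\mu\setminus z_{\mu'}|\ge d/5 .
\]
\end{lemma}

\begin{proof}
Take independent uniformly random subsets of $[d]$. Since $M=2^{o(d)}$, Chernoff's bound
shows that with positive probability all these intersections and differences have size at
least $0.22d$. Now add $\sigma^{-1}(R)$ to the set of $(h,R)$. This adds at most
$3r\rho=o(d)$ elements to each set.
\end{proof}

A \emph{colour} is a subset $z\subseteq[d]$. We say that $z$ is \emph{near} $z_\mu$ if
$|z\triangle z_\mu|<d/10$. This holds for at most one $\mu$, which is then the mode of $z$.
A colour that is near no $z_\mu$ has the idle mode. We write $\mu(z)$ for the mode of $z$.

\begin{lemma}\label{lines}
There are maps $\chi_\tau$ from the points of $\tau$ to colours, one for each line $\tau$ of
$\Pi$, with the following properties.
\begin{enumerate}
\item[(a)] Every point receives every colour on at least two lines.
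\item[(b)] Suppose that a set $Z_z\subseteq\Pi$ with $|Z_z|\ge p^{3/2}$ is given for each colour
$z$. Then there is a line $\tau$ that contains, for every $z$, a point $u\in Z_z$ with
$\chi_\tau(u)=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. Each point lies on $p+1$ lines, so (a) fails
with probability at most $p^22^d(p+2)(1-2^{-d})^p=o(1)$.

Fix a colour $z$ and a set $Z$ with $|Z|\ge p^{3/2}$. A uniformly random line contains a given
point with probability $1/p$, and two given points with probability less than $1/p^2$. So the
number of points of $Z$ on it has mean $|Z|/p\ge\sqrt p$ and variance at most its mean. By
Chebyshev's inequality, the fraction of lines with fewer than $\sqrt p/2$ points of $Z$ is at
most $4/\sqrt p<2^{-d-1}$.

Say that a line \emph{fails} if none of its points in $Z$ has colour $z$. The lines with at
least $\sqrt p/2$ points of $Z$ fail independently, each with probability at most
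$\exp(-2^{-d-1}\sqrt p)$. Hence a fraction $2^{-d}$ or more of all lines fail with probability
at most
\[
2^{p^2+p}\exp\bigl(-2^{-2d-2}p^{5/2}\bigr).
\]
Since $p\ge2^{5d}$, the sum of these bounds over the at most $2^{d+p^2}$ pairs $(z,Z)$ is
$o(1)$. So we may assume that for every pair the fraction of failing lines is less than
$2^{-d}$. There are $2^d$ colours, and (b) follows.
\end{proof}

\paragraph{The class.}
For a type $(a,i)$, the \emph{guards} are the shares in the sets $\Gamma_B(a,i)$, where $B$ runs
over the left siblings of $a$. The shares \emph{active} for $(a,i)$ in mode $(h,R)$ are
\begin{itemize}
\item the guards;
\item the shares in $\Gamma_{B_h(a)}(a,i)$, if $h\ne*$;
\item the share $\sigma(i)$, if $\sigma(i)\in R$.
\end{itemize}
Let $\Sigma(a,i)$ be the set of shares active for $(a,i)$ in some mode. Then
$|\Sigma(a,i)|\le3r^2+1=\rho$.

A \emph{probe} is a tuple $\xi=(a,\tau,i,y)$, where $(a,i)$ is a type, $\tau$ is a line and
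$y\in\bF^{\Sigma(a,i)}$. The probes form the domain of our class. For a key $v$, put
$g_v(\xi)=1$ if the following three conditions hold, and $g_v(\xi)=0$ otherwise:
\begin{enumerate}
\item[(i)] $X_a(v)\in\tau$;
\item[(ii)] the colour $z=\chi_\tau(X_a(v))$ contains $i$;
\item[(iii)] $Y_s(v)=y_s$ for every share $s$ that is active for $(a,i)$ in mode $\mu(z)$.
\end{enumerate}
Let $G=\{g_v:v\in V\}$. There are at most $Sd(p^2+p)q^\rho\le p^4\le n$ probes. We identify
them with elements of $[n]$ and let every function vanish on the rest of $[n]$.

We say that $v$ \emph{passes} $\xi$ if $g_v(\xi)=1$. A set of keys shatters a set of probes
if the corresponding functions do.

\subsection{Proofs}

\begin{lemma}\label{inj}
The map $v\mapsto g_v$ is injective.
\end{lemma}

\begin{proof}
Suppose $g_v=g_{v'}$, and fix a share $s$ and a site $a$. By Lemma \ref{lines}(a), the point
$X_a(v)$ has colour $z_{(*,\{s\})}$ on two lines. Take $i\in\sigma^{-1}(s)$ and let $y$ list
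the share values of $v$. Then $v$ passes $(a,\tau,i,y)$ for both lines $\tau$, and so does
$v'$. Hence $X_a(v')=X_a(v)$, and (iii) gives $Y_s(v')=Y_s(v)$. The share values determine
the key.
\end{proof}

\subsubsection{The dimension is at most $d$}

\begin{lemma}\label{upper}
$\VC(G)\le d$.
\end{lemma}

\begin{proof}
Suppose that a set $T$ of $d+1$ probes is shattered. Let $v^*$ pass all of them. Guards are
active in every mode, so a key that passes a probe of $T$ agrees with $v^*$ on the guards of
that probe.

We first observe:
\begin{quote}
$(*)$ If $v$ passes probes of $T$ of $K$ distinct types, all at sites $\ge a$, then
$X_b(v)=X_b(v^*)$ for every $b<a$.
\end{quote}
Indeed, for each of these probes, one of the $r$ blocks containing $b$ is a left sibling of
its site. The numbers $k_B$ of these blocks add up to $4\rho(S-1)<K$. So some block $B\ni b$
is a left sibling for at least $k_B$ of the types. By Lemma \ref{expand},
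$f_B^v=f_B^{v^*}$, which proves $(*)$.

\medskip\noindent\emph{Step 1: almost all of $T$ lies at one site.}
Call a site \emph{mixed} if $T$ has two probes at that site with different lines. Call it
\emph{pure} if $T$ has probes there and they all have the same line. Let $\mT$ be the set of
types of the probes of $T$ at pure sites.

We select a set $T_0\subseteq T$. From each mixed site take two probes with different lines.
If $|\mT|\ge K$, let $a$ be the largest site such that at least $K$ members of $\mT$ have site
$\ge a$, and take one probe for each of $K$ such types. If $|\mT|<K$, put $a=0$ and take
nothing more. In both cases $|T_0|\le2S+K$, and fewer than $K$ members of $\mT$ have site
$>a$. Put
\[
I=\{i:(a,i)\in\mT\}.
\]

Let $V_0$ be the set of keys that pass all of $T_0$. It shatters $T\setminus T_0$. On $V_0$ the
parameter $X_b$ is constant for every mixed site $b$, because two lines share at most one point.
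By $(*)$ it is also constant for every $b<a$.

For $v\in V_0$ make the following record. For each type in $\mT$ with site $\ge a$, note
whether (i) and (ii) hold for the line of that site. For each pure site $b$, note the mode of
the colour of $X_b(v)$ on the line of $b$, or the idle mode if $X_b(v)$ is off that line. There
are at most $2^{|I|+K}M^S$ records.

Among keys of $V_0$ with a given record, each probe of $T$ is passed exactly by those in a fixed,
possibly empty, affine subspace of $V$. The subspaces that contain a given key are determined
by their intersection. Since $\dim V\le N$, this is the intersection of at most $N$ of them. So
each record accounts for at most $\sum_{j\le N}\binom{d+1}j\le(e(d+1)/N)^N$ patterns on $T$.
Therefore
\[
d+1-2S-K\ \le\ |I|+K+S\log M+N\log\frac{e(d+1)}N .
\]
By (\ref{par}) and (\ref{modes}), each of $S$, $K$, $S\log M$ and the last term is
$O(N\log r)=o(d)$. Hence
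\begin{equation}\label{big}
d-|I|\le d/20 .
\end{equation}
In particular $a$ is pure. Let $\tau$ be its line.

\medskip\noindent\emph{Step 2: patterns force modes.}
For each $i\in I$ choose a probe $\xi_i\in T$ of type $(a,i)$. Let $T'$ consist of the other
probes of $T$, so that $|T'|=d-|I|+1$. For a mode $\mu$ let
\[
C_\mu=\{v\in V:\ \text{for all }i\in I,\ v\text{ passes }\xi_i\text{ if and only if }i\in z_\mu\}.
\]
Every $C_\mu$ is non-empty and shatters $T'$. By Lemma \ref{code} and (\ref{big}), for any two
modes, equal or not,
\begin{equation}\label{common}
|z_\mu\cap z_{\mu'}\cap I|\ge d/5-d/20\ge K .
\end{equation}

Let $v\in C_\mu$. By (\ref{common}), $v$ passes at least $K$ of the $\xi_i$. Hence
$X_a(v)\in\tau$, and by Lemma \ref{expand} we have $f_B^v=f_B^{v^*}$ for every left sibling $B$
of $a$. So $v$ satisfies the guard equations of all probes of $T$ at site $a$.

We claim that the colour $z=\chi_\tau(X_a(v))$ has mode $\mu$. By (ii),
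$z\supseteq z_\mu\cap I$. If $z$ were near $z_{\mu'}$ with $\mu'\ne\mu$, then
\[
|z_\mu\setminus z_{\mu'}|\le(d-|I|)+|z\setminus z_{\mu'}|<d/20+d/10<d/5 ,
\]
contrary to Lemma \ref{code}. If $z$ were near no $z_{\mu'}$ at all, its mode would be idle and
only guards would be active. Then $v$ would pass $\xi_i$ exactly when $i\in z$. This gives
$z\cap I=z_\mu\cap I$, so $z$ would be near $z_\mu$ by (\ref{big}), a contradiction. Thus $z$ is
near $z_\mu$, as claimed.

Call a share \emph{watched} if it lies in $\sigma(I)$. The claim has three consequences.
\begin{enumerate}
\item[(A)] \emph{No probe of $T'$ is at site $a$.} Such a probe would have line $\tau$ and some
index $i\in I$. For the idle mode $\mu$, a key of $C_\mu$ passes it exactly when it passes
$\xi_i$. So its value would be constant on $C_\mu$, which shatters $T'$.
\item[(B)] \emph{For $0\le h<r$ and $b\in B_h(a)$, the parameter $X_b$ is constant on
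$U_h=\bigcup_RC_{(h,R)}$.} By (\ref{common}), any two keys of $U_h$ pass at least $K$ common
probes $\xi_i$. For both keys the shares in $\Gamma_{B_h(a)}(a,i)$ are active. By
Lemma \ref{expand} the two keys have the same polynomial on $B_h(a)$.
\item[(C)] \emph{If $s\in R$ is watched then $Y_s$ is constant on $C_{(h,R)}$.} Take $i\in I$ with
$\sigma(i)=s$. Then $i\in z_{(h,R)}$, so every key of $C_{(h,R)}$ passes $\xi_i$, with $s$ active.
\end{enumerate}

\medskip\noindent\emph{Step 3: the remaining probes.}
Each share has at least $r$ preimages under $\sigma$, so at most $(d-|I|)/r$ shares are
unwatched. By (A), the $d-|I|+1$ probes of $T'$ lie in the $r$ siblings of $a$. Hence for some
$h$ the set $T''$ of probes of $T'$ with site in $B_h(a)$ is larger than the set of unwatched
shares.

By (B), the truth of (i) and (ii) for a probe $\xi\in T''$ is constant on $U_h$. Both conditions
hold, since $U_h$ shatters $T''$, and the colour is constant too. So there is a fixed set
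$E(\xi)$ of at most $\rho$ shares such that a key of $U_h$ passes $\xi$ exactly when its values on
$E(\xi)$ are those prescribed by $\xi$.

There are more probes in $T''$ than unwatched shares. So we can pick $\xi\in T''$ such that each
unwatched share of $E(\xi)$ also lies in $E(\xi')$ for some $\xi'\in T''\setminus\{\xi\}$. Let $R$
be the set of watched shares of $E(\xi)$. Since $C_{(h,R)}$ shatters $T''$, it contains keys $v$
and $v'$ that both pass all of $T''\setminus\{\xi\}$, with $v$ passing $\xi$ and $v'$ not passing
it. These keys agree on the watched shares of $E(\xi)$ by (C). They agree on the unwatched ones
because both pass every $\xi'$. Hence $g_v(\xi)=g_{v'}(\xi)$, a contradiction.
\end{proof}

\subsubsection{Dense subclasses have dimension $d$}

\begin{lemma}\label{lower}
Every $A\subseteq V$ with $|A|\ge p^{-S/(16r)}|V|$ shatters a set of $d$ probes.
\end{lemma}

\begin{proof}
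For a site $a$ and a mode $\mu=(h,R)$, the \emph{$(a,\mu)$-view} of a key $v$ consists of the
polynomials $f_B^v$ for the left siblings $B$ of $a$, the polynomial $f^v_{B_h(a)}$ if $h\ne*$,
and the values $Y_s(v)$ for $s\in R$. It is a linear function of $v$. It determines the value of
every share that is active in mode $\mu$ for a type at site $a$. For $v\in A$ put
\[
Z(v,a,\mu)=\{X_a(v'):\ v'\in A\text{ has the same }(a,\mu)\text{-view as }v\}.
\]

Suppose first that for some $v\in A$ and some site $a$ we have $|Z(v,a,\mu)|\ge p^{3/2}$ for all
modes $\mu$. Apply Lemma \ref{lines}(b) to the sets $Z_z=Z(v,a,\mu(z))$, and let $\tau$ be the
resulting line. For $i\in[d]$ let $\xi_i$ be the probe with type $(a,i)$, line $\tau$ and the share
values of $v$. For each colour $z$ there is $v'\in A$ that has the same $(a,\mu(z))$-view as $v$ and
satisfies $X_a(v')\in\tau$ and $\chi_\tau(X_a(v'))=z$. This key satisfies (i) and (iii) for every
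$\xi_i$, so it passes $\xi_i$ exactly when $i\in z$. Thus $A$ shatters $\{\xi_1,\ldots,\xi_d\}$.

Otherwise, for every $v\in A$ and every site $a$ some mode $\mu$ has $|Z(v,a,\mu)|<p^{3/2}$. We show
that $A$ is then too small. We may take these modes to have $h\ne*$, since enlarging the view can
only shrink $Z$. By pigeonhole there are $A'\subseteq A$ with $|A'|\ge|A|/M^S$ and modes
$\mu_a=(h_a,R_a)$ such that
\begin{equation}\label{few}
|Z(v,a,\mu_a)|<p^{3/2}\qquad\text{for all }v\in A'\text{ and all sites }a .
\end{equation}

Choose a set $L$ of at least $S/(2r)$ sites that all have the same $h_a=h$ and the same binary digit
$h$. Then $B_h(a)\cap L=\emptyset$ for all $a\in L$. Let $R=\bigcup_{a\in L}R_a$, so that
$|R|\le\rho|L|$. Call a block $B$ \emph{overloaded} if $R$ contains more than $2\rho|B|$ of its shares.
The sizes of the overloaded blocks add up to at most $|L|/2$. So the set $L'$ of sites of $L$ that lie
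in no overloaded block satisfies $|L'|\ge S/(4r)$.

For $a\in L'$ and $u\in\Pi$ there is a key $v_a(u)$, depending linearly on $u$, such that
\begin{itemize}
\item its parameter is $u$ at site $a$ and zero at all other sites;
\item its polynomial is zero on every block not containing $a$;
\item all shares in $R$ have value zero.
\end{itemize}
Indeed, on a block $B\ni a$ these conditions prescribe at most $2\rho|B|+2\rho|B|=k_B$ values of the
polynomial, so we can interpolate.

Let $a,b\in L'$ with $a\ge b$. Then $a$ lies neither in a left sibling of $b$ nor in $B_h(b)$, and
$R_b\subseteq R$. So the $(b,\mu_b)$-view of $v_a(u)$ is zero. Now partition $V$ into the cosets
\[
\Bigl\{v_0+\sum_{a\in L'}v_a(u_a):\ u_a\in\Pi\Bigr\},
\]
each of size $p^{2|L'|}$. Within a coset, the $(b,\mu_b)$-view depends only on the $u_a$ with $a<b$,
and the parameter at $b$ is $X_b(v_0)+u_b$. By (\ref{few}), once the earlier $u_a$ are fixed, members
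of $A'$ have fewer than $p^{3/2}$ possible values of $u_b$. So $A'$ occupies at most a fraction
$p^{-|L'|/2}$ of each coset, and
\[
\frac{|A|}{|V|}\le M^Sp^{-S/(8r)}<p^{-S/(16r)} .
\]
The last inequality holds because $\log p\ge5d>16r\log M$, by (\ref{pq}) and (\ref{modes}). This
contradicts the assumption on $A$.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

Let $d_0$ be an absolute constant such that the preceding arguments apply for $d\ge d_0$. For such
$d$, Lemmas \ref{upper} and \ref{lower} give $\VC(G)=d$. By Lemmas \ref{inj} and \ref{lower}, every
subclass of density at least $p^{-S/(16r)}$ has VC-dimension $d$. By (\ref{pq}) this includes every
subclass of density at least $n^{-S/(80r)}$. By (\ref{par}),
\[
\frac S{80r}=\Theta\Bigl(\frac d{r^5}\Bigr)\ge\frac{c\,d}{\log^5d}
\]
for a suitable absolute constant $c>0$.

For $2\le d<d_0$, let $G$ consist of all functions with at most $d$ ones. By (\ref{sauer}), a subclass
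of smaller dimension has density at most $d/(n-d+1)<n^{-1/2}$. It remains to decrease $c$ so that
$cd/\log^5d\le1/2$ for these finitely many $d$. \qed

\end{document}
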